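# Sinkhorn Differentiation via One Orthogonal Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn layers are often trained with closed-form gradients. Eisenberger et al. derived these for an arbitrary loss, jointly in the cost matrix and both marginals, and bounded their error under an inexact forward pass. We give a short, elementary proof of their backward-pass theorem, the correctness of their algorithm, and their error bounds with the original constants. All three follow from one orthogonal splitting of the incoming gradient. The proof needs no implicit function theorem, dual potentials, Schur complement, or derivative of a projector.

## 1. Introduction

A Sinkhorn layer turns a cost matrix and two marginals into an entropy regularized transportation plan [2]. To train a network through such a layer, one must convert a gradient with respect to the plan into gradients with respect to the three inputs.

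The main result of Eisenberger et al. [1, Thm. 3] identifies these gradients as the solution of a linear system. Two companion theorems reduce the system to an efficient algorithm and bound the error caused by stopping the forward pass early.

Their proof has three stages. It first applies the implicit function theorem (IFT) to the Karush–Kuhn–Tucker (KKT) conditions, using a rank count to invert the KKT matrix. It then inverts this matrix blockwise to obtain the algorithm. Finally, it applies the IFT again to differentiate a projector, and estimates two Jacobians of the backward pass.

We start instead by splitting the incoming gradient into two orthogonal parts. One part responds only to changes in the marginals and the other, to first order, only to changes in the cost. Our contributions are as follows:

1. We prove the backward-pass theorem, including differentiability, by inserting two test matrices into the first-order optimality condition (Theorem 3).
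2. We obtain the algorithm by taking row and column sums of the splitting (Theorem 4).
3. We prove both error bounds by subtracting two splittings (Theorem 5).

The theorems carry the same numbers as in [1]. Their proofs in Appendix A use only basic calculus and linear algebra.

## 2. Related work

The usual route to Sinkhorn gradients is the IFT, applied to the dual problem [3, 5] or to the KKT system [1, 4]; see Table 1. Recently, Dong et al. [6] worked with the multiplier-free optimality condition that we also use, and bounded the linearization in terms of the extreme entries of the plan. They keep the marginals fixed and still obtain differentiability from the KKT system. Pauwels and Vaiter [7] analyze the spectrum of the linearized Sinkhorn iteration, which also shows that the derivatives of the iterates converge.

| Work | Inputs differentiated | Main tool |
|---|---|---|
| Luise et al. [3] | $a,b$ | IFT on the dual problem |
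| Klatt et al. [4] | $a,b$ | IFT on the KKT system |
| Eisenberger et al. [1] | $C,a,b$ | IFT on the KKT system, then on a projector |
| Pauwels and Vaiter [7] | $C,a,b,\lambda$ | Spectral analysis of the iteration |
| Dong et al. [6] | $C$ | IFT on the KKT system |
| **This paper** | $C,a,b$ | Monotonicity of $\log$ and Pythagoras' theorem |

**Table 1. Derivations of Sinkhorn gradients.**

Our ingredients have precedents. The weighted projection in Lemma 2 appears in [1, App. C.5], where it is introduced after the gradients are known and is then differentiated. An orthogonal projection also enters the stability analysis of [8]. Differentiating a loss from an adjoint equation and a Lipschitz estimate on the state is a technique of Ito, Kunisch and Peichl [9] in shape optimization. Deriving such an estimate from strong monotonicity is classical [10]. Subtracting two linear systems is standard in least-squares perturbation theory [11] and for inexact hypergradients [12]. Our contribution is to combine these ideas into one short proof that retains the constants of [1].

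## 3. Background

**Optimal transport.** Let $a\in\mathbb R^m$ and $b\in\mathbb R^n$ have positive entries and the same total mass $s$. Probability vectors correspond to $s=1$. The feasible plans are

$$\Pi(a,b):=\{P\in\mathbb R_{\ge0}^{m\times n}\mid P\mathbf 1_n=a,\ P^\top\mathbf 1_m=b\}.\tag{1}$$

This set contains the positive matrix $N:=ab^\top/s$. Positive marginals are implicit in [1] as well, since the linear system there divides by the entries of the plan.

**Entropy regularization.** For $\lambda>0$ and $C\in\mathbb R^{m\times n}$, the Sinkhorn operator is

$$S_\lambda(C,a,b):=\underset{P\in\Pi(a,b)}{\arg\min}\ f(P),\qquad f(P):=\langle C,P\rangle_F+\lambda\sum_{i,j}P_{ij}(\log P_{ij}-1),\tag{2}$$

with $0\log0=0$. The minimizer $P^*$ exists and is unique, because $f$ is continuous and strictly convex on a nonempty compact convex set. Starting from $\exp(-C/\lambda)$, $\tau$ rounds of row and column rescaling give a positive approximation $P^{(\tau)}$.

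Throughout, $\exp$, $\log$, the product $\odot$ and the quotient $\oslash$ act entrywise. We write $p=\operatorname{vec}P$ and $c=\operatorname{vec}C$ for the stacked columns.

## 4. Method

### 4.1. Problem formulation

A tilde deletes the last entry of a vector or the last column of a matrix. Since $b_n$ is determined by $a$ and $\tilde b$, the free inputs are $\theta=(C,a,\tilde b)$, and they range over an open set. Given a loss $\ell(P)$, we seek the gradient $(\nabla_C\ell,\nabla_{[a;\tilde b]}\ell)$ of $\ell\circ S_\lambda$ with respect to $\theta$. As in [1], we set $\nabla_b\ell:=[\nabla_{\tilde b}\ell;0]$.

Let $u\oplus v$ be the matrix with entries $u_i+v_j$. It pairs with any matrix $X$ through the marginals of $X$:

$$\langle u\oplus v,X\rangle_F=u^\top X\mathbf 1_n+v^\top X^\top\mathbf 1_m.\tag{3}$$

We work with the two subspaces

$$\mathcal U:=\{u\oplus v\mid v_n=0\},\qquad \mathcal Z:=\{Z\mid Z\mathbf 1_n=0,\ Z^\top\mathbf 1_m=0\}.$$

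Let $\tilde E$ be the matrix of the map $[u;\tilde v]\mapsto\operatorname{vec}(u\oplus v)$, where $v=[\tilde v;0]$. This is the matrix $\tilde E$ of [1]. It is injective, because the last column of $u\oplus v$ gives $u$, and any row then gives $v$.

By (3), $\tilde E^\top\operatorname{vec}X$ lists the row sums and the first $n-1$ column sums of $X$. If these vanish, so does the last column sum. Hence

$$X\perp\mathcal U\iff\tilde E^\top\operatorname{vec}X=0\iff X\in\mathcal Z.\tag{4}$$

### 4.2. Backward pass via orthogonal splitting

We need only one fact about problem (2), its familiar first-order condition. The proof is in Appendix A.1.

**Lemma 1.** *The plan $P^*$ has positive entries, and $\langle C+\lambda\log P^*,Z\rangle_F=0$ for all $Z\in\mathcal Z$.*

For a positive matrix $P$, define the inner product $\langle X,Y\rangle_P:=\sum_{i,j}P_{ij}X_{ij}Y_{ij}$, with norm $\|\cdot\|_P$. Projecting onto $\mathcal U$ in this inner product gives our main tool, see Appendix A.2.

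**Lemma 2.** *For every positive $P$ and every $G\in\mathbb R^{m\times n}$, exactly one pair $(U,W)\in\mathcal U\times\mathcal Z$ satisfies*

$$G=U-\lambda W\oslash P.\tag{5}$$

*We call it the $P$-splitting of $G$. Moreover,*

$$\|U\|_P^2+\|\lambda W\oslash P\|_P^2=\|G\|_P^2.\tag{6}$$

The two components are the gradients we seek. The full proof is in Appendix A.3.

**Theorem 3 (Backward pass).** *Let $\ell$ be differentiable at $P=P^*$, and let $(u\oplus v,W)$ be the $P$-splitting of $\nabla_P\ell$, with $v_n=0$. Then $\ell\circ S_\lambda$ is differentiable at $\theta$, with $\nabla_C\ell=W$ and $\nabla_{[a;\tilde b]}\ell=[u;\tilde v]$. Equivalently, the gradients are the unique solution of*

$$\begin{bmatrix}\lambda\operatorname{diag}(p)^{-1}&\tilde E\\ \tilde E^\top&0\end{bmatrix}\begin{bmatrix}\nabla_c\ell\\-\nabla_{[a;\tilde b]}\ell\end{bmatrix}=\begin{bmatrix}-\nabla_p\ell\\0\end{bmatrix}.\tag{7}$$

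*Proof sketch.* Pair (5) with a small change $\Delta P$ of the optimal plan. By (3), the first term gives $u^\top\Delta a+v^\top\Delta b$. To first order, the second gives $-\lambda\langle W,\Delta\log P\rangle_F$, which equals $\langle W,\Delta C\rangle_F$ by Lemma 1.

### 4.3. Algorithm

The backward pass of [1] reads as follows in our notation.

> **Algorithm 1** (Eisenberger et al. [1]). **Input:** $G=\nabla_P\ell$, $P$, $a$, $b$.
>
> 1. Set $T\leftarrow P\odot G$.
> 2. Solve $\begin{bmatrix}\operatorname{diag}(a)&\tilde P\\ \tilde P^\top&\operatorname{diag}(\tilde b)\end{bmatrix}\begin{bmatrix}u\\ \tilde v\end{bmatrix}=\begin{bmatrix}T\mathbf 1_n\\ \tilde T^\top\mathbf 1_m\end{bmatrix}$ and set $v\leftarrow[\tilde v;0]$.
> 3. Set $W\leftarrow-\lambda^{-1}\bigl(T-P\odot(u\oplus v)\bigr)$.
>
> **Output:** $(\nabla_C\ell,\nabla_a\ell,\nabla_b\ell)=(W,u,v)$.

Here $a$ and $b$ are the marginals of the supplied matrix $P$, also when $P$ is approximate. This is the convention of both the implementation and the error analysis in [1, Apps. A and C.5]. In Appendix A.4 we prove:

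**Theorem 4.** *For every positive $P$, the system in step 2 is nonsingular, and $(u\oplus v,W)$ is the $P$-splitting of $G$. In particular, for $P=P^*$, Algorithm 1 returns the exact gradients.*

### 4.4. Practical considerations

**Error bounds.** A truncated forward pass supplies $P^{(\tau)}$ in place of $P^*$. This changes both the matrix being split and the weights of the splitting. Appendix A.5 controls the two effects with a single identity.

**Theorem 5 (Error bounds).** *Let $\sigma_-,\sigma_+,C_1,C_2,\epsilon>0$ and $\delta:=\|P^*-P^{(\tau)}\|_F<\epsilon$. Suppose that every $P$ with $\|P-P^*\|_F<\epsilon$ has entries in $[\sigma_-,\sigma_+]$ and satisfies $\|\nabla_p\ell\|_2\le C_1$ and $\|\nabla_p^2\ell\|_F\le C_2$. Let $\kappa:=\|\tilde E^\dagger\|_2$, where $\dagger$ denotes the Moore–Penrose inverse. Then the outputs of Algorithm 1 at $P^*$ and at $P^{(\tau)}$ satisfy*

$$\|\nabla_{[a;b]}\ell^*-\nabla_{[a;b]}\ell^{(\tau)}\|_2\le\kappa\sqrt{\frac{\sigma_+}{\sigma_-}}\Bigl(\frac{C_1}{\sigma_-}+C_2\Bigr)\delta,\tag{8a}$$

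$$\|\nabla_C\ell^*-\nabla_C\ell^{(\tau)}\|_F\le\frac{\sigma_+}{\lambda}\Bigl(\frac{C_1}{\sigma_-}+C_2\Bigr)\delta.\tag{8b}$$

**Relative errors.** The proof gives somewhat more. Run the algorithm on any two pairs $(G,P)$ and $(G',Q)$, where $P$ and $Q$ have entries in $[\sigma_-,\sigma_+]$. Then both bounds hold with $(C_1/\sigma_-+C_2)\delta$ replaced by

$$\|G-G'\|_F+\rho\,\|G'\|_F,\qquad\rho:=\max_{i,j}\frac{|P_{ij}-Q_{ij}|}{\sqrt{P_{ij}Q_{ij}}}.\tag{9}$$

This form needs no second derivative of the loss. The resulting bound for $\nabla_C\ell$ depends on the relative error $\rho$ and no longer contains $\sigma_-$.

**Marginals on the simplex.** If $a$ and $b$ are restricted to probability vectors, their increments sum to zero. Adding a constant to $u$ or $v$ then leaves $u^\top\Delta a+v^\top\Delta b$ unchanged, so the choice $v_n=0$ loses nothing.

## 5. Conclusion

The backward pass of a Sinkhorn layer is an orthogonal splitting of the incoming gradient, weighted by the plan. Taking this as the starting point yields the gradient formula, the algorithm and the error bounds of [1] without forming a Jacobian.

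**Limitations.** The algorithm is unchanged, so we report no experiments. The IFT route also differentiates the dual potentials. The three theorems do not involve them, and we do not treat them. As in [1], marginals with zero entries are not covered.

## References

[1] M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard, D. Cremers. A unified framework for implicit Sinkhorn differentiation. *CVPR*, 2022. arXiv:2205.06688.

[2] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

[3] G. Luise, A. Rudi, M. Pontil, C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. *NeurIPS*, 2018. arXiv:1805.11897.

[4] M. Klatt, C. Tameling, A. Munk. Empirical regularized optimal transport: Statistical theory and applications. *SIAM J. Math. Data Sci.*, 2020. arXiv:1810.09880.

[5] M. Cuturi, O. Teboul, J. Niles-Weed, J.-P. Vert. Supervised quantile normalization for low-rank matrix approximation. arXiv:2002.03229, 2020.

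[6] H. Dong, J. Li, Y. Gong, R. Li, Y. Liu. Sinkhorn linearization and the spectral proxy: Unifying the statistical and algorithmic theory of feature-parameterized inverse optimal transport via a single spectral sandwich. arXiv:2608.13201, 2026.

[7] E. Pauwels, S. Vaiter. The derivatives of Sinkhorn–Knopp converge. arXiv:2207.12717, 2022.

[8] D. Duan, H. Lyu, W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461, 2026.

[9] K. Ito, K. Kunisch, G. H. Peichl. Variational approach to shape derivatives. *ESAIM: COCV*, 14(3):517–539, 2008.

[10] S. Dafermos. Sensitivity analysis in variational inequalities. *Math. Oper. Res.*, 13(3):421–434, 1988.

[11] Å. Björck. *Numerical Methods for Least Squares Problems*. SIAM, 1996.

[12] F. Pedregosa. Hyperparameter optimization with approximate gradient. *ICML*, 2016.

## A. Proofs

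### A.1. Proof of Lemma 1

Move from $P^*$ to the feasible plan $(1-t)P^*+tN$, with $t\downarrow0$. A positive entry of $P^*$ contributes $O(t)$ to the change in $f$. A zero entry contributes $\lambda N_{ij}\,t\log t+O(t)$, which would make the total change negative for small $t$. Hence $P^*$ is positive.

For $Z\in\mathcal Z$, the plan $P^*+tZ$ is therefore feasible for small $|t|$. The derivative of $f(P^*+tZ)$ at $t=0$ is $\langle C+\lambda\log P^*,Z\rangle_F$, and it must vanish. ∎

### A.2. Proof of Lemma 2

We have $\langle U,X\rangle_P=\langle U,P\odot X\rangle_F$. By (4), $X$ is thus $P$-orthogonal to $\mathcal U$ exactly when $P\odot X\in\mathcal Z$, that is, when $X=-\lambda W\oslash P$ with $W\in\mathcal Z$. So (5) is the decomposition of $G$ along $\mathcal U$ and its $P$-orthogonal complement, and (6) is Pythagoras' theorem. ∎

### A.3. Proof of Theorem 3

Fix $\theta$, and let $\theta'$ be a second input with $\eta:=\|\theta'-\theta\|\to0$. Write $Q$ for its optimal plan and mark its other data with primes. Subtracting the two instances of Lemma 1 gives

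$$-\lambda\langle\log Q-\log P,Z\rangle_F=\langle C'-C,Z\rangle_F\qquad\text{for all }Z\in\mathcal Z.\tag{10}$$

We use this identity (a) to show that $Q-P=O(\eta)$, and (b) to read off the gradient.

**(a)** The matrix $M:=P+N'-N$ has marginals $a',b'$, so $Z:=Q-M$ lies in $\mathcal Z$. Since $N=ab^\top/s$ is smooth in $\theta$, we have $M=P+O(\eta)$, and $M$ is positive for small $\eta$. The entries of $Q$ and $M$ then lie in $(0,s']$, where $\log$ has slope at least $1/s'$. With (10), this gives

$$\frac{\|Z\|_F^2}{s'}\le\langle\log Q-\log M,Z\rangle_F=\Bigl\langle\log P-\log M-\frac{C'-C}{\lambda},\,Z\Bigr\rangle_F\le O(\eta)\,\|Z\|_F.$$

Thus $Z=O(\eta)$, and so $Q-P=O(\eta)$.

**(b)** By (a) and the positivity of $P$, we have $(Q-P)\oslash P=\log Q-\log P+O(\eta^2)$. We apply the splitting (5), and then (3) and (10) with $Z=W$:

$$\begin{aligned}\ell(Q)-\ell(P)&=\langle\nabla_P\ell,\,Q-P\rangle_F+o(\eta)\\&=\langle u\oplus v,\,Q-P\rangle_F-\lambda\langle W,\,\log Q-\log P\rangle_F+o(\eta)\\&=u^\top(a'-a)+\tilde v^\top(\tilde b'-\tilde b)+\langle W,\,C'-C\rangle_F+o(\eta).\end{aligned}$$

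This proves differentiability and identifies the gradient.

Finally, the first block row of (7) is (5) in vectorized form, and the second says $W\in\mathcal Z$ by (4). The solution is unique by Lemma 2 and the injectivity of $\tilde E$. ∎

### A.4. Proof of Theorem 4

Solving (5) for $W$ gives step 3. By (4), this $W$ lies in $\mathcal Z$ exactly when $P\odot(u\oplus v)$ and $T$ share their row sums and their first $n-1$ column sums:

$$a_iu_i+\sum_{j<n}P_{ij}v_j=\sum_jT_{ij}\quad(i\le m),\qquad\sum_iP_{ij}u_i+b_jv_j=\sum_iT_{ij}\quad(j<n).$$

This is the square system in step 2. By Lemma 2 and the injectivity of $\tilde E$, it has exactly one solution, so it is nonsingular. The claim for $P=P^*$ follows from Theorem 3. ∎

### A.5. Proof of Theorem 5

Write $P=P^*$ and $Q=P^{(\tau)}$, and let $G$ and $G'$ be the gradients of $\ell$ at these points. Then $\|G'\|_F\le C_1$, the mean value inequality gives $\|G-G'\|_F\le C_2\delta$, and the relative error in (9) satisfies $\rho\le\delta/\sigma_-$.

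By Theorem 4, the algorithm computes the $P$-splitting $(U,W)$ of $G$ and the $Q$-splitting $(U',W')$ of $G'$. Put $R:=G'-U'=-\lambda W'\oslash Q$. Subtracting the two splittings gives

$$(U-U')-\lambda(W-W')\oslash P\;=\;G-G'+R\odot(P-Q)\oslash P\;=:\;H.\tag{11}$$

So the error $(U-U',W-W')$ is itself the $P$-splitting of $H$, and it suffices to bound $\|H\|_P$.

Applying (6) at $Q$ gives $\|R\|_Q\le\|G'\|_Q$. Therefore

$$\|R\odot(P-Q)\oslash P\|_P^2=\sum_{i,j}Q_{ij}R_{ij}^2\,\frac{(P_{ij}-Q_{ij})^2}{P_{ij}Q_{ij}}\le\rho^2\|G'\|_Q^2.$$

Both weighted norms are at most $\sqrt{\sigma_+}\,\|\cdot\|_F$, so

$$\|H\|_P\le\sqrt{\sigma_+}\,\bigl(\|G-G'\|_F+\rho\|G'\|_F\bigr)\le\sqrt{\sigma_+}\Bigl(\frac{C_1}{\sigma_-}+C_2\Bigr)\delta.\tag{12}$$

Now apply (6) to (11). Write $U=u\oplus v$ and $U'=u'\oplus v'$ with $v_n=v'_n=0$. Since $\tilde E$ is injective, $\tilde E^\dagger\tilde E=I$, and we obtain

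$$\|[u;v]-[u';v']\|_2\le\kappa\|U-U'\|_F\le\frac{\kappa}{\sqrt{\sigma_-}}\|U-U'\|_P\le\frac{\kappa}{\sqrt{\sigma_-}}\|H\|_P,$$

$$\|W-W'\|_F\le\sqrt{\sigma_+}\,\|(W-W')\oslash P\|_P\le\frac{\sqrt{\sigma_+}}{\lambda}\|H\|_P.$$

Inserting (12) proves (8a) and (8b). Using only the first inequality in (12) proves the variant (9). ∎
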